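# State and Input Constrained Tracking of Uncertain Euler-Lagrange Systems: Counterexamples and a Short Proof of a Corrected Feasibility Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Bhasin (arXiv:2505.22352, May 2025) state that an explicit lower bound C1 on the torque limit lets a saturated adaptive controller keep a disturbed Euler-Lagrange (E-L) system within prescribed position and velocity limits. That theorem is false as stated, so it has no proof at full strength. We give counterexamples, one of which defeats every choice of gains allowed by C1. We then prove a corrected theorem, with the same C1 and the same three conclusions, by a single energy estimate. For the original controller, the correction requires a regressor bound that the original proof uses tacitly, a large enough feedback gain and, in general, a smaller set of initial errors. If the Coriolis matrix is also suitably bounded and a decaying offset is added to the feedback, every originally admitted initial error is covered. Examples show that none of these additions can simply be dropped.

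## I. Introduction

A mechanical system must often follow a reference without exceeding limits on position, velocity or torque. When the model is uncertain and disturbances act, these requirements may conflict. A condition that certifies their compatibility before operation is therefore valuable.

Barrier Lyapunov functions (BLFs) [1] are a common tool for state constraints, although they can demand large inputs. Funnel control accommodates saturation either through a feasibility inequality, as in [2] for linear systems, or by widening the error bounds [3]. For E-L systems, Das and Jagtap [4] obtain componentwise feasibility conditions for a different, model-free controller, under assumptions on the inverse inertia matrix.

The closest work is that of Ghosh and Bhasin. In [5] they combine a BLF with saturation, assuming that the inertia is known and that a feasible policy exists. Theorem 1 of [6] removes both assumptions and asserts that an inequality C1 guarantees the state constraints, the input constraint and boundedness of all signals. All references to [6] are to its May 2025 text. We know of no other proof of that theorem and of no correction to it.

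This paper makes two contributions. First, it shows that **Theorem 1 of [6] is false as stated** (Section IV). Second, it gives a short proof that C1 does suffice after the following repairs (Section III).

- The controller of [6] works under a regressor bound, a lower bound on the feedback gain, and a reduction of the admissible initial filtered error by the factor $\sqrt{m_1/m_2}$, where $m_1,m_2$ bound the inertia.
- That reduction is unnecessary if the Coriolis matrix obeys a norm bound and the feedback includes a decaying offset.

The proof needs no BLF, no parameter-error term, and no separation of saturated from unsaturated operation. It treats the adaptive term as a bounded perturbation, and the price is a conservative gain.

The ingredients are classical. The energy of the filtered error is due to Slotine and Li [7], and dominating bounded uncertainty outside a boundary layer goes back to [8], [9]. Removing the initial error by a decaying term is the idea of global sliding mode control [10]. Yao and Tomizuka [11] combine bounded parameter estimates with robust feedback to guarantee transients. The passage from filtered error to state constraints (Lemma 2) follows [5], [6] and is proved again here. What we add is the counterexamples and the observation that C1 supplies the torque margin these arguments need.

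*Notation:* $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $I_n$ is the identity. For the symmetric positive-definite gain $K_1$, we write $\lambda=\lambda_{\min}\{K_1\}$ and $\delta=\lambda_{\max}\{K_1\}-\lambda$.

## II. Problem Formulation

The plant is

$$M(q)\ddot q+V_m(q,\dot q)\dot q+G_r(q)+F_d(\dot q)=\tau+d, \tag{1}$$

with $q\in\mathbb R^n$ and a measurable disturbance satisfying $\|d(t)\|\le\bar d$. We take $M$ to be $C^1$, the other coefficients and the regressor to be continuous, and the reference $q_d$ to be $C^2$. Solutions are absolutely continuous and satisfy the equations almost everywhere. The model has the usual structure.

**Property 1.** $M$ is symmetric, and $m_1\|x\|^2\le x^TM(q)x\le m_2\|x\|^2$ with $m_1,m_2>0$. We put $\nu=\sqrt{m_2/m_1}\ge1$.

**Property 2.** $x^T(\dot M-2V_m)x=0$ for every $x\in\mathbb R^n$.

**Property 3.** The coefficients in (1) depend linearly, through known functions, on an unknown constant vector $\theta\in\mathbb R^m$.

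Given positive constants $\bar Q,\bar{\mathcal V},\bar\tau$, the controller must follow $q_d$ subject to two requirements.

**State Constraint:** $(q,\dot q)$ stays in $\Omega_q=\{\|q\|<\bar Q,\ \|\dot q\|<\bar{\mathcal V}\}$.

**Input Constraint:** $\|\tau(t)\|\le\bar\tau$ at all times.

## III. Proposed Methodology

Let $e=q-q_d$ and $r=\dot e+\alpha e$, with $\alpha>0$. Then (1) becomes

$$M\dot r=Y\theta-V_mr+\tau+d,\qquad Y\theta=M(\alpha\dot e-\ddot q_d)+V_m(r-\dot q)-F_d-G_r, \tag{2}$$

where the regressor $Y$ is known.

**Assumption 1.** There are positive constants with $\|q_d\|\le\bar Q_d<\bar Q$, $\|\dot q_d\|\le\bar{\mathcal V}_d<\bar{\mathcal V}$ and $\|\ddot q_d\|\le\alpha_3$ for all $t\ge0$.

Set $\mathcal E_Q=\bar Q-\bar Q_d$ and $\mathcal E_{\mathcal V}=\bar{\mathcal V}-\bar{\mathcal V}_d$. As in [6], we require $\alpha<\mathcal E_{\mathcal V}/\mathcal E_Q$ throughout, so that $\kappa=\mathcal E_{\mathcal V}-\alpha\mathcal E_Q>0$.

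**Assumption 2.** $\|e(0)\|\le\mathcal E_Q-\kappa/\alpha$ and $\|r(0)\|<\kappa$.

**Assumption 3.** $\|\theta\|<\bar\theta$ for a known $\bar\theta$.

**Assumption 4.** Whenever $(q,\dot q)\in\Omega_q$:

- (a) $\|Y\|\le\alpha\|\dot e\|+\|\ddot q_d\|+\|r\|+\|\dot q\|+2$;
- (b) $\|V_m\|\le\bar\theta$.

*Remark 1.* Assumptions 1–3 are those of [6]. Assumption 4(a) is not listed there, but the proof in [6] uses it when it bounds $\|Y\hat\theta\|$ by $\bar\theta$ times the right-hand side of (a). Assumption 4(b) is an additional hypothesis, needed only with the offset introduced next.

### A. Input Constraint Satisfaction Using Saturated Feedback

Choose $z_0\in\mathbb R^n$ and define

$$z(t)=z_0\exp(-\beta t),\qquad \beta=\alpha\bar\theta/m_2,\qquad s=r-z.$$

The control and update laws are

$$u=-Y\hat\theta-K_1s,\qquad \tau=\frac{\bar\tau\,u}{\max\{\bar\tau,\|u\|\}}, \tag{3}$$

$$\dot{\hat\theta}=\operatorname{proj}\left(\frac{\Gamma Y^Tr}{\bar m(\kappa^2-\|r\|^2)}\right),\qquad\|\hat\theta(0)\|\le\bar\theta, \tag{4}$$

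where $\Gamma$ is positive definite and $\bar m\ge m_2$. Of the projection operator [12] we use only that it is continuous and keeps $\|\hat\theta\|\le\bar\theta$. **For $z_0=0$, (3)–(4) is exactly the controller of [6].**

The feasibility condition of [6] is

$$\textbf{C1:}\qquad\bar\tau>\omega_1+\omega_2\bar{\mathcal V}-\omega_3\bar Q,$$

where

$$\begin{aligned}
\omega_1&=\bar\theta(\bar{\mathcal V}_d+\alpha_3+2)+\bar d-\omega_2\bar{\mathcal V}_d+\omega_3\bar Q_d,\\
\omega_2&=\delta+\bar\theta(2\alpha+3),\qquad \omega_3=\alpha\big(\omega_2-\bar\theta(\alpha+1)\big).
\end{aligned}$$

To interpret it, put

$$B=\bar\theta(\alpha\mathcal E_{\mathcal V}+\alpha_3+\kappa+\bar{\mathcal V}+2),\qquad W=B+\bar d+(\alpha+1)\bar\theta\kappa.$$

Substituting $\alpha\mathcal E_Q=\mathcal E_{\mathcal V}-\kappa$ gives

$$\omega_2\mathcal E_{\mathcal V}-\omega_3\mathcal E_Q=\delta\kappa+\bar\theta\big[(\alpha+1)\mathcal E_{\mathcal V}+(\alpha+2)\kappa\big].$$

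Hence C1 is equivalent to

$$\bar\tau>W+\delta\kappa. \tag{5}$$

Under C1 we may therefore define

$$L=\frac{2W\bar\tau}{\bar\tau-W}>W.$$

The next lemma shows that, outside a ball, the saturated input overcomes any force of size $W$.

**Lemma 1.** *Suppose that C1 holds, $0<\rho\le\kappa$, $\lambda\rho\ge L$ and $\|Y\hat\theta\|\le W$. If $\|s\|\ge\rho$, then $s^T\tau\le-W\|s\|$.*

*Proof.* Let $c=\|s\|/\rho\ge1$. By (5), $\delta\rho+W<\bar\tau$. So (3) gives

$$-s^Tu\ge c\,\|s\|(\lambda\rho-W)>0,\qquad\max\{\bar\tau,\|u\|\}\le c\,(\lambda\rho+\bar\tau).$$

Dividing,

$$-s^T\tau\ge\bar\tau\,\frac{\lambda\rho-W}{\lambda\rho+\bar\tau}\,\|s\|\ge W\|s\|,$$

where the last inequality is a rearrangement of $\lambda\rho\ge L$. ∎

### B. State Constraint Satisfaction Using an Energy Bound

**Lemma 2.** *Under Assumptions 1, 2 and 4(a), if $\|r\|<\kappa$ on $[0,T)$, then $(q,\dot q)\in\Omega_q$ and $\bar\theta\|Y\|\le B$ on $[0,T)$.*

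*Proof.* Integrating $\dot e=-\alpha e+r$ gives

$$\|e(t)\|\le\|e(0)\|+\frac\kappa\alpha\big(1-\exp(-\alpha t)\big)<\mathcal E_Q.$$

Thus $\|\dot e\|\le\|r\|+\alpha\|e\|<\mathcal E_{\mathcal V}$. Assumption 1 now gives $(q,\dot q)\in\Omega_q$, and Assumption 4(a) gives the bound on $Y$. ∎

**Theorem 1.** *Let Assumptions 1–4 and C1 hold, and suppose that some $\rho>0$ satisfies*

$$\textbf{C2:}\qquad\|r(0)-z_0\|\le\rho,\qquad\|z_0\|+\nu\rho<\kappa,\qquad\lambda\rho\ge L.$$

*Then every maximal solution of (1), (3), (4) is defined on $[0,\infty)$, and:*

- *(i) $\|q(t)\|<\bar Q$ and $\|\dot q(t)\|<\bar{\mathcal V}$ for all $t\ge0$;*
- *(ii) $\|\tau(t)\|\le\bar\tau$ for all $t\ge0$;*
- *(iii) all closed-loop signals are bounded.*

*If $z_0=0$, Assumption 4(b) is not needed.*

*Proof.* On the open region $\|r\|<\kappa$, the closed-loop vector field is measurable in time, continuous in the state and locally bounded. By Carathéodory's theorem [13, Sec. I.5], a solution exists locally from each point of this region. Let $[0,T)$ be the interval of a maximal solution in the region. Lemma 2 applies on it, so $\|Y\theta\|\le B$ and $\|Y\hat\theta\|\le B\le W$.

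Since $\dot s=\dot r+\beta z$, equation (2) reads

$$M\dot s+V_ms=\tau+w,\qquad w=Y\theta+d+(\beta M-V_m)z.$$

Using $\|z\|<\kappa$ and $\beta m_2=\alpha\bar\theta$, we get

$$\|w\|\le B+\bar d+(\alpha+1)\bar\theta\kappa=W.$$

This is the only use of Assumption 4(b), and the term it bounds vanishes if $z_0=0$.

Let $H=s^TMs$. Whenever $H>m_2\rho^2$ we have $\|s\|>\rho$. Property 2 and Lemma 1 then give

$$\dot H=2s^T(\tau+w)\le0. \tag{6}$$

As $H(0)\le m_2\rho^2$, it follows that $H\le m_2\rho^2$ on $[0,T)$. Hence $\|s\|\le\nu\rho$, and

$$\|r(t)\|\le\|z_0\|\exp(-\beta t)+\nu\rho\le\|z_0\|+\nu\rho<\kappa. \tag{7}$$

Thus $q,\dot q,\hat\theta,Y,u,\tau$ are bounded, and the denominator in (4) stays away from zero. By (1) and (4), $\ddot q$ and $\dot{\hat\theta}$ are bounded too. If $T$ were finite, the state would have a limit at $T$ with $\|r\|<\kappa$, and the solution could be continued. So $T=\infty$ and (iii) holds. Lemma 2 gives (i), and (3) gives (ii). ∎

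**Corollary 1 (the controller of [6]).** *Let Assumptions 1–3, 4(a) and C1 hold, and let $z_0=0$. If $\nu\|r(0)\|<\kappa$ and $\lambda>\nu L/\kappa$, then (i)–(iii) hold.*

*Proof.* Take $\rho=\max\{\|r(0)\|,L/\lambda\}$ in Theorem 1. ∎

**Corollary 2 (all initial errors of Assumption 2).** *Let Assumptions 1–4 and C1 hold, and let $z_0=r(0)$. If $\lambda>\nu L/(\kappa-\|r(0)\|)$, then (i)–(iii) hold.*

*Proof.* Take $\rho=L/\lambda$ in Theorem 1. ∎

*Remark 2.* The gain conditions cost no additional torque. Replacing $K_1$ by $K_1+kI_n$ leaves $\delta$, $W$, $L$ and C1 unchanged, and raises $\lambda$ by $k$. Consequently, **under Assumptions 1–4, C1 alone guarantees that a feasible control policy exists**, and Corollary 2 constructs one. Computing its gain requires a known bound on $\nu$.

*Remark 3.* From (7), $\limsup_{t\to\infty}\|e\|\le\nu\rho/\alpha$. In Corollary 2 this can be made arbitrarily small by raising $\lambda$. Neither our theorem nor that of [6] asserts convergence to zero.

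## IV. Feasibility Analysis

Theorem 1 of [6] asserts (i)–(iii) for $z_0=0$ from Assumptions 1–3 and C1 alone. Each example below satisfies Properties 1–3 and those hypotheses, but violates (i). The examples share the data

$$q_d\equiv0,\quad q(0)=0,\quad F_d=0,\quad\alpha=\bar Q_d=\bar{\mathcal V}_d=\alpha_3=1,\quad\bar Q=\bar\theta=2,\quad\bar{\mathcal V}=3.$$

Then $\mathcal E_Q=\kappa=1$, $\mathcal E_{\mathcal V}=2$ and $r=\dot q+q$. Assumption 2 reduces to $\|\dot q(0)\|<1$, and C1 becomes

$$\bar\tau>22+\bar d+\delta.$$

In Cases 1 and 2 we suppose that (i) holds, so that $\|r\|<5$, and reach a contradiction. The only fact used about the estimate is $\|\hat\theta\|\le2$. These cases therefore cover every $\Gamma$, and every extension of (4) beyond $\|r\|=\kappa$ that respects the projection bound.

**Case 1: A lower bound on the gain is needed.**

Take $n=1$, $M=\theta=1$ and $V_m=G_r=0$. Then $Y=\dot q$, and Assumption 4 holds. Let $\dot q(0)=0$, $K_1=1$ and $d\equiv\bar d=12$. Every $\bar\tau>34$ satisfies C1. Under (i),

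$$|\tau|\le|u|\le2\cdot3+5=11.$$

Hence $\ddot q=\tau+12\ge1$ and $\dot q(3)\ge3$, contradicting (i). The failure persists however large $\bar\tau$ is.

**Case 2: A large gain is not enough.**

Take $n=2$, $\theta=(1,10^{-5})^T$, $M=\operatorname{diag}(1,10^{-5})$, $V_m=0$ and $G_r=0$. Then $Y=\operatorname{diag}(\dot q_1,\dot q_2)$, and Assumption 4 holds. Let

$$\dot q(0)=(0.5,0)^T,\qquad d\equiv(0,9977)^T,\qquad\bar d=9977,\qquad\bar\tau=10^4.$$

C1 holds exactly when $\delta<1$. Fix any such $K_1$ and let $z_0=0$. Under (i),

$$u=-\lambda r-v,\qquad v=Y\hat\theta+(K_1-\lambda I_2)r,\qquad\|v\|\le11.$$

On $[0,10^{-5}]$, the bound $|\ddot q_1|\le10^4$ gives $\dot q_1\ge0.4$ and $q_1\ge0$, so $r_1\ge0.4$. Therefore

$$|u_1|\ge0.4\lambda-11,\qquad|u_2|\le5\lambda+11.$$

If $\lambda\le1000$, then $|\tau_2|\le|u_2|\le5011$. If $\lambda>1000$, then $|u_2|\le13|u_1|$, and

$$|\tau_2|\le\bar\tau\frac{|u_2|}{\|u\|}\le10^4\sqrt{169/170}<9971.$$

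In either event $10^{-5}\ddot q_2=\tau_2+9977\ge6$. Thus $\dot q_2(10^{-5})\ge6$, contradicting (i).

No tuning of $K_1$ and $\Gamma$ compatible with C1 rescues the original controller here. Corollary 2 does apply to this plant, with the same torque limit and initial state.

**Case 3: Neither part of Assumption 4 can be omitted.**

Let $n=1$, $d\equiv0$, $\bar d=1$ and $\bar\tau=24$, so that C1 holds for every $K_1>0$. In both examples, no input with $|\tau|\le24$ achieves (i).

*3.1. Without the regressor bound:* Take $M=1$, $V_m=0$, $G_r=100$, $\theta=(1,1)^T$, $Y=[\dot q,\,-100]$ and $\dot q(0)=0$. Assumption 4(b) holds. However, $\ddot q=\tau-100\le-76$, so the velocity limit is exceeded.

*3.2. Without the Coriolis bound:* Put $x=(10^4q)^2$ and take

$$M=0.01+0.99\exp(-x),\quad V_m=\tfrac12M'(q)\dot q,\quad G_r=0,\quad\theta=1,\quad\dot q(0)=0.5.$$

Then $Y=[0.01+0.99(1-x)\exp(-x)]\,\dot q$. Hence $|Y|\le|\dot q|$, and Assumption 4(a) holds.

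The plant satisfies $\frac{d}{dt}(M\dot q^2)=2\tau\dot q$. While $\dot q>0$ and $q\le3\cdot10^{-4}$, this gives

$$M\dot q^2\ge0.25-48q>0.2.$$

Since $M\le1$, the velocity stays above $\sqrt{0.2}$ until $q$ reaches $3\cdot10^{-4}$. There $M<0.02$, so $\dot q^2>10>\bar{\mathcal V}^2$.

*Remark 4.* The examples correspond to three gaps in the proof in [6].

1. Its bound $\|\tau-u\|<\Psi\|r\|+\xi-\bar\tau$ is derived under saturation but used at all times, even when the right-hand side is negative (Case 1).
2. Its barrier contains $\bar m\|r\|^2$ but is differentiated as though it contained $r^TMr$ (Cases 2 and 3.2).
3. Its regressor bound does not follow from the listed assumptions (Case 3.1).

## V. Numerical Illustration

For the plant of Case 1, $\nu=\kappa=1$ and $W=34$. Corollary 1 certifies the original controller whenever $\bar\tau>34$ and $K_1>68\bar\tau/(\bar\tau-34)$.

| Torque limit $\bar\tau$ | Sufficient gain |
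|---|---|
| $35$ | $K_1>2380$ |
| $68$ | $K_1>136$ |
| $102$ | $K_1>102$ |

The gain $K_1=1$ fails at all three limits. We have not determined the sharp threshold, and C2 is only claimed to be sufficient. In particular, it does not cover the tuning simulated in [6], where $\lambda\kappa\approx0.04$ and $\bar d=5$.

## VI. Conclusion

The theorem of [6] fails as stated, but its feasibility inequality survives. Under the model bounds of Assumption 4, C1 says that the torque limit exceeds a bound $W$ on the forces driving the error. With a large enough gain, the energy inequality (6) then yields the state constraints and boundedness, while saturation enforces the input constraint. This holds for the original controller on a reduced set of initial errors, and for the offset controller on the whole original set.

## References

[1] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, no. 4, pp. 918–927, 2009.

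[2] N. Hopfe, A. Ilchmann, and E. P. Ryan, "Funnel control with saturation: Linear MIMO systems," *IEEE Trans. Autom. Control*, vol. 55, no. 2, pp. 532–538, 2010.

[3] T. Berger, "Input-constrained funnel control of nonlinear systems," arXiv:2202.05494, 2022.

[4] R. Das and P. Jagtap, "Prescribed performance control of unknown Euler-Lagrange systems under input constraints," arXiv:2507.01426, 2025.

[5] P. Ghosh and S. Bhasin, "Adaptive tracking control of uncertain Euler-Lagrange systems with state and input constraints," arXiv:2212.08495, 2022.

[6] P. Ghosh and S. Bhasin, "State and input constrained adaptive tracking control of uncertain Euler-Lagrange systems with robustness and feasibility analysis," arXiv:2505.22352, May 2025.

[7] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, no. 3, pp. 49–59, 1987.

[8] M. Corless and G. Leitmann, "Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems," *IEEE Trans. Autom. Control*, vol. 26, no. 5, pp. 1139–1144, 1981.

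[9] J.-J. E. Slotine and S. S. Sastry, "Tracking control of non-linear systems using sliding surfaces, with application to robot manipulators," *Int. J. Control*, vol. 38, no. 2, pp. 465–492, 1983.

[10] Y.-S. Lu and J.-S. Chen, "Design of a global sliding-mode controller for a motor drive with bounded control," *Int. J. Control*, vol. 62, no. 5, pp. 1001–1019, 1995.

[11] B. Yao and M. Tomizuka, "Smooth robust adaptive sliding mode control of manipulators with guaranteed transient performance," *ASME J. Dyn. Syst. Meas. Control*, vol. 118, no. 4, pp. 764–775, 1996.

[12] E. Lavretsky and K. A. Wise, *Robust and Adaptive Control with Aerospace Applications*. Springer, 2013.

[13] J. K. Hale, *Ordinary Differential Equations*, 2nd ed. Krieger, 1980.
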